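\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, enumerate}
\usepackage{titlesec}
\titleformat{\subsubsection}[runin]{\normalfont\normalsize\bfseries}{}{0pt}{}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fct}[thm]{Fact}
\newtheorem*{claim*}{Claim}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\Ld}{\operatorname{Ldim}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\tp}{\operatorname{tp}}
\newcommand{\Iso}{\mathbf{Iso}}

\title{On statistical learning under symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

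\begin{document}
\maketitle

\begin{abstract}
We compare \emph{PAC} and \emph{online learnability} for classes of relations that are invariant under a group of permutations of a countable set. Cipriani, Delle Rose, San Mauro and Sold\`a showed that the two notions agree on the orbit of a graph under the full symmetric group. We determine all groups which force them to agree: some invariant class is PAC but not online learnable if and only if the stabilizer of a finite set preserves a \emph{linear} quasi-order on tuples with infinitely many levels. The main step is a theorem in model theory: one unstable NIP formula, in an arbitrary theory, yields a $\bigvee$-definable linear quasi-order with an infinite chain. Simon had proved this assuming that all formulas are NIP. Finally, we describe the learnable relations over every $\omega$-categorical structure. The orbit of a relation is PAC learnable exactly when the relation is externally definable by an NIP formula, and online learnable exactly when it is definable by a stable formula.
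\end{abstract}

\tableofcontents

\section{Introduction}
Hypothesis classes often have symmetries, because the learner knows the target only up to some relabeling of the domain. Cipriani, Delle Rose, San Mauro and Sold\`a \cite{CDSS} studied the extreme case of the class $\Iso(G)$ of all relabelings of a graph $G$ on $\N$. They found that $\Iso(G)$ is PAC learnable if and only if it is online learnable, and that both happen precisely when $G$ is automorphically trivial, i.e.~invariant under all permutations fixing some finite set pointwise. The first equivalence fails for general classes, so it must be an effect of symmetry. In this paper we determine which symmetries have this effect.

More formally, we fix a subgroup $\Gamma$ of the symmetric group $S(\N)$ and consider $\Gamma$-invariant classes of $r$-ary relations on $\N$. Typically $\Gamma=\Aut(M)$, where $M$ is a \emph{background structure} known to the learner, and the class is the orbit
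\[
\Iso_M(R)=\{g(R): g\in \Aut(M)\}
\]
of a relation $R$. The setting of \cite{CDSS} is the one in which $M$ is a pure set. If instead $M=(\Q,<)$, the orbit of a half-line is PAC but not online learnable. We will see that every separation of the two notions is accompanied by a linear order, which may however live on equivalence classes of tuples and depend on parameters.

\subsubsection*{Related work and motivations}
Learnability of a definable family is a classical subject in model theory. The instances of a formula form a PAC learnable class when the formula is NIP \cite{Laskowski}, and an online learnable class when it is stable \cite{ChaseFreitag}. Shelah \cite{Shelah} proved that an unstable NIP formula gives a definable \emph{partial} order with infinite chains. This cannot characterize the gap between the two notions: the generic poset and the atomless Boolean algebra have such orders, and we will show that they have no gap. Simon \cite{SimonLinear} obtained a \emph{linear} order, which is $\bigvee$-definable in general and interpretable in the $\omega$-categorical case, under the hypothesis that every formula of the theory is NIP. That hypothesis is not available to us. We are given one learnable class, which need not consist of definable sets, and the background may be arbitrarily complicated.

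Removing the global hypothesis from theorems about NIP theories is an active line of research. It has been done for uniform definability of types over finite sets \cite{EshelKaplan}, for uniform honest definitions \cite{BKS}, and recently for the definable $(p,q)$-theorem \cite{BKR}. We do it for Simon's theorem.

A second theme is the relation between learnability and definability. Automorphic triviality is just definability with parameters in a pure set. Over a large saturated model, Zambella \cite{Zambella} proved that a set is externally definable if the sets elementarily equivalent to it form a class of finite VC-dimension. As he notes, the converse holds in NIP theories but not in general. To obtain a characterization over all $\omega$-categorical backgrounds, we show that the defining formula can itself be taken to be NIP.

\subsubsection*{Our results} We prove the following.
\begin{itemize}
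\item Theorem~\ref{thm:groups} characterizes the groups $\Gamma\le S(\N)$ for which some invariant class is PAC but not online learnable. They are those in which the pointwise stabilizer of a finite set preserves a linear quasi-order on tuples with infinitely many levels. For an $\omega$-categorical background $M$, this says that $M$ interprets an infinite linear order.
\item Theorem~\ref{thm:order}, on which the other results rest, extracts such an order from a single class, in an arbitrary first-order theory. Moreover, infinitely many initial segments of the order are traces of hypotheses. In particular, the conclusion of Simon's theorem holds as soon as one formula is unstable and NIP (Corollary~\ref{cor:local}).
\item Theorem~\ref{thm:dense} shows that, over an $\omega$-categorical background, the definable hypotheses are dense in every closed invariant PAC learnable class.
\item Theorem~\ref{thm:relations} describes the relations $R$ for which $\Iso_M(R)$ is learnable, in either sense, for every $\omega$-categorical $M$. The resulting picture is in Table~\ref{tab:landscape}.
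\end{itemize}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|rcl|}
\hline
$\Iso_M(R)$ is online learnable & $\iff$ & $R$ is definable by a stable formula\\
$\Iso_M(R)$ is PAC learnable & $\iff$ & $R$ is externally definable by an NIP formula\\
the two notions agree for all $R$ & $\iff$ & $M$ interprets no infinite linear order\\
\hline
\end{tabular}
\caption{Learning over an $\omega$-categorical background $M$.}
\label{tab:landscape}
\end{table}

Some of our tools come from earlier work. Comparing two points by means of an infinite sequence inserted in a cut of an indiscernible sequence is Simon's idea \cite{SimonLinear}, and so is starting from a maximal family of independent sequences (see also \cite{GuingonaHill}). His proof of linearity uses limit types and a rank, both of which require all formulas to be NIP. We replace it by the arguments of Sections~\ref{sec:definable} and~\ref{sec:swaps}. The last step of Theorem~\ref{thm:relations} is the majority argument of Moran and Yehudayoff \cite{MoranYehudayoff}, which was also used in \cite{EshelKaplan}. The first line of Table~\ref{tab:landscape} is essentially Shelah's definability of stable types, and is included for completeness.

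\subsubsection*{Structure of the paper}
Section~\ref{sec:pre} collects notation and standard facts. Section~\ref{sec:order} constructs the linear order. Section~\ref{sec:groups} derives the characterization of permutation groups, and Section~\ref{sec:relations} that of learnable relations.

\section{Preliminaries}\label{sec:pre}
\subsection{Statistical learning}
A \emph{class} on a set $V$ of \emph{points} is a set $\Hyp\subseteq\{0,1\}^V$. Its members are \emph{hypotheses}, and we identify them with subsets of $V$. We call $\Hyp$ \emph{PAC learnable} if its VC-dimension $\VC(\Hyp)$ is finite, and \emph{online learnable} if its Littlestone dimension $\Ld(\Hyp)$ is finite (see \cite{Blumer,Littlestone}). We have $\VC(\Hyp)\le\Ld(\Hyp)$, and neither dimension changes when $\Hyp$ is replaced by its closure in the product topology.

A \emph{sample} is a finite sequence of labeled points $(a,\varepsilon)\in V\times\{0,1\}$. We write $pq$ for the concatenation of two samples, and $\Hyp[p]$ for the set of hypotheses that agree with $p$. The sample $p$ is \emph{realizable} if $\Hyp[p]\ne\emptyset$, and it \emph{forces} the label $\varepsilon$ on $b$ if $h(b)=\varepsilon$ for all $h\in\Hyp[p]$. Two samples \emph{conflict} if they give opposite labels to some point.

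Sequences are indexed by linear orders, and $+$ denotes their concatenation. A \emph{cut} of a sequence $C$ of points is a decomposition $C=C'+C''$ into nonempty parts. A hypothesis is a \emph{threshold} on $C$ at this cut if it is $1$ on $C'$ and $0$ on $C''$. A class $\F$ \emph{sweeps $C$ downwards} if it contains a threshold at every cut of $C$. It sweeps $C$ \emph{upwards} if $\{1-h:h\in\F\}$ sweeps $C$ downwards, and it \emph{sweeps} $C$ if it does so in some direction. For a sequence of tuples of points we use the same words, requiring the value on all coordinates. A closed class sweeps $C$ in a given direction if and only if it so sweeps all finite subsequences of $C$.

\begin{fct}[\cite{Shelah,ALMM}]\label{fct:thresholds}
A class is online learnable if and only if there is a bound on the length of the finite sequences that it sweeps.
\end{fct}

\begin{fct}[{\cite{VC}; see also \cite[Chapter 10]{Matousek}}]\label{fct:vc}
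Let $\VC(\Hyp)\le d$.
\begin{enumerate}[(i)]
\item $\Hyp$ has at most $(N+1)^d$ restrictions to any set of $N$ points.
\item The dual class, formed by the sets $\{h\in\Hyp:h(a)=1\}$ for $a\in V$, has VC-dimension less than $2^{d+1}$.
\item For $\varepsilon>0$ there is $N=N(d,\varepsilon)$ with the following property. If $V$ is finite and $\mu$ is a probability measure on $V$, then there are $a_1,\dots,a_N\in V$ such that $|\frac1N\sum_i h(a_i)-\mu(h)|\le\varepsilon$ for all $h\in\Hyp$.
\end{enumerate}
\end{fct}

\subsection{Model theoretical notation}
Our references are \cite{TentZiegler,SimonGuide}. We write $\U$ for a monster model of a complete theory, and all parameter sets are small. The \emph{instances} of a parameter-free formula $\varphi(x,y)$ in a model are the sets defined by $\varphi(x,b)$, for $b$ in that model. The formula is \emph{NIP} (respectively, \emph{stable}) if its instances form a PAC (respectively, online) learnable class. A relation on $M\prec\U$ is \emph{externally definable by $\varphi$} if it is the restriction to $M$ of an instance in $\U$. Equivalently, it lies in the closure of the set of instances in $M$.

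Sequences are \emph{mutually indiscernible} over $B$ if each is indiscernible over $B$ together with the others. We refer to the following consequence of Ramsey's theorem and compactness as \emph{extraction}.

\begin{fct}[{\cite[Chapter 4]{SimonGuide}}]\label{fct:extraction}
Let $I_1,\dots,I_k$ be infinite sequences of finite tuples and let $B$ be a parameter set. There are sequences $I_1',\dots,I_k'$, of any prescribed infinite order types and mutually indiscernible over $B$, with this property: a formula over $B$ that holds for all choices of increasing tuples from $I_1,\dots,I_k$ also holds for all such choices from $I_1',\dots,I_k'$.
\end{fct}

A group $\Gamma\le S(\N)$ is \emph{oligomorphic} if it has finitely many orbits on each $\N^r$. We write $\Gamma_A$ for the pointwise stabilizer of $A$. By the Ryll-Nardzewski theorem, a countable structure $M$ is $\omega$-categorical if and only if $\Aut(M)$ is oligomorphic. In that case, for finite $A$, the $\Aut(M)_A$-invariant relations are the $A$-definable ones, and there are finitely many of each arity. Our $\omega$-categorical structures are countably infinite. Definitions and interpretations may use parameters unless we say otherwise.

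It is convenient to present linear quasi-orders by their strict parts. A \emph{strict weak order} on $D$ is an asymmetric relation $\prec$ such that $b\prec b'$ implies $b\prec b''$ or $b''\prec b'$, for every $b''\in D$. Incomparability is then an equivalence relation, whose classes we call \emph{levels}, and $\prec$ orders the levels linearly. Thus $\prec$ is type-definable exactly when the associated linear quasi-order $\neg(b'\prec b)$ is $\bigvee$-definable, i.e.~a union of definable relations. An \emph{initial segment} of $D$ is a set $I\subseteq D$ such that $b\prec b'$ for all $b\in I$ and $b'\in D\smallsetminus I$. Initial segments are linearly ordered by inclusion.

\section{Extracting a linear order from a learnable class}\label{sec:order}
Throughout this section the theory is arbitrary and $V=\U^r$. The following notion covers definable families and invariant classes at the same time.

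\begin{dfn}
A class $\Hyp\subseteq\{0,1\}^V$ is \emph{elementary} if it is closed and, for all labels $\varepsilon_1,\dots,\varepsilon_l$, the set of tuples $(a_1,\dots,a_l)$ for which $((a_1,\varepsilon_1),\dots,(a_l,\varepsilon_l))$ is realizable is definable without parameters.
\end{dfn}

An elementary class is invariant under $\Aut(\U)$. Once the labels are fixed, ``$p$ forces $\varepsilon$ on $b$'' and ``$\Hyp[p]$ sweeps $a_1,\dots,a_l$ downwards'' are first-order properties of the points involved.

\begin{thm}\label{thm:order}
Let $\Hyp$ be an elementary class which is PAC but not online learnable. Then there are a finite set $A$, an $A$-definable set $D\subseteq V$, a strict weak order $\prec$ on $D$ which is type-definable over $A$, and points $(a_t)_{t\in\Q}$ in $D$, with the following property. For all $s<t$ there is $h\in\Hyp$ such that $h\cap D$ is an initial segment containing $a_s$ but not $a_t$. In particular, $a_s\prec a_t$.
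\end{thm}

The proof has four steps. First we choose a sequence that is swept by as many independent parts of $\Hyp$ as possible. By maximality, the hypotheses from one part which change value inside a suitable sequence $K$ all give the same label to a point $b$. Next we arrange that this label is a definable function of $K$ and $b$. Then we show that two sequences cannot separate two points in opposite ways, since otherwise we could build a sequence swept by one more part. The order is obtained from this by compactness.

We fix $\Hyp$ as in the theorem and put $d=\VC(\Hyp)\ge1$.

\subsection{Maximal grids}
\begin{dfn}
A \emph{row} is a sequence of samples of the form $((x,1),(y,0))$ such that each hypothesis agrees with at most $d$ of its terms. For $k\ge0$ and $c\ge1$, a \emph{$(k,c)$-grid} consists of
\begin{itemize}
\item $k$ rows $(q^1_t)_{t\in\N},\dots,(q^k_t)_{t\in\N}$,
\item pairwise conflicting samples $\rho_1,\dots,\rho_c$, and
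\item a sequence of points indexed by $\N$, called the \emph{spine},
\end{itemize}
subject to the following condition. For $\sigma\in\N^k$ let $p_\sigma=q^1_{\sigma_1}\cdots q^k_{\sigma_k}$. Then every class $\Hyp[p_\sigma\rho_j]$ sweeps the spine, in a direction that depends only on $j$. A grid \emph{of size $N$} is defined in the same way, with $\{0,\dots,N-1\}$ in place of $\N$.
\end{dfn}

\begin{lem}\label{lem:grid}
There are $k$, $c$ and $n\ge2$ such that there is a $(k,c)$-grid, but no $(k,c+1)$-grid of size $n$.
\end{lem}
\begin{proof}
If there are $(k,c)$-grids of all finite sizes, then there is a $(k,c)$-grid. Indeed, we can shorten each $\rho_j$ to at most $c-1$ entries while keeping the conflicts. This leaves finitely many choices for the labels, the positions of the conflicts and the directions, so compactness applies. In particular, Fact~\ref{fct:thresholds} gives a $(0,1)$-grid.

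In a $(k,1)$-grid, the $N^k$ samples $p_\sigma$ with $\sigma\in\{0,\dots,N-1\}^k$ are realizable, and a hypothesis agrees with at most $d^k$ of them. They involve at most $2kN$ points. By Fact~\ref{fct:vc}(i) we get $(N/d)^k\le(2kN+1)^d$ for all $N$, so $k\le d$. Let $k$ be largest such that there is a $(k,1)$-grid. It suffices to show that there cannot be $(k,c)$-grids for all $c$. Suppose that there are.

Fix $N$ and take a $(k,c)$-grid with $c=2^{2N+1}$. Let $X$ be the finite set of points occurring in the $\rho_j$. By extraction, we may assume that the rows and the spine are mutually indiscernible over $X$. Fix $j$ and $\sigma$, and for each cut of the spine choose a member of $\Hyp[p_\sigma\rho_j]$ witnessing the sweeping at that cut. Infinitely many of these have the same restriction $\rho_j'$ to $X$. Hence $\Hyp[p_\sigma\rho'_j]$ sweeps an infinite subsequence of the spine. By mutual indiscernibility, it sweeps the whole spine, and does so for every $\sigma$. The labelings $\rho_j'$ of $X$ are distinct, and at least $2^{2N}$ of them come with the same direction.

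Starting from these labelings, repeat the following $2N$ times: pick a point on which the remaining labelings disagree, set aside one labeling with the minority value, and keep only those with the majority value (ties are broken arbitrarily). In $N$ of the rounds the majority value is the same, say $\varepsilon$. Let $x_0,\dots,x_{N-1}$ be the points picked in those rounds. The labelings set aside show that
\begin{equation}\label{eq:stair}
\Hyp[\,p_\sigma\,(x_i,\varepsilon)\,(x_{i'},1-\varepsilon)\,]\text{ sweeps the spine, for all $\sigma$ and all $i<i'$,}
\end{equation}
always in the same direction. Since $N$ was arbitrary, compactness and extraction give $k$ rows, a spine and an indiscernible sequence $(x_i)_{i\in\N}$ satisfying \eqref{eq:stair}.

The samples that label $x_{2t}$ by $\varepsilon$ and $x_{2t+1}$ by $1-\varepsilon$, for $t\in\N$, form a row. For if a hypothesis agreed with $d+1$ of them, then by choosing one point from each we could realize every labeling on some increasing $(d+1)$-tuple. By indiscernibility, $\{x_0,\dots,x_d\}$ would be shattered. Adding this row gives a $(k+1,1)$-grid, against the choice of $k$.
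\end{proof}

From now on we fix $k,c,n$ and a $(k,c)$-grid as in Lemma~\ref{lem:grid}. The spine can be reversed by compactness, so we may assume that the direction for $j=1$ is downwards. Let $B_0$ be the set of parameters in the rows and in the $\rho_j$. We put
\[
\F_{\sigma,j}=\begin{cases}\Hyp[p_\sigma\rho_j]&\text{if the direction for $j$ is downwards,}\\ \{1-h:h\in\Hyp[p_\sigma\rho_j]\}&\text{otherwise.}\end{cases}
\]
Each of these classes is preserved by the automorphisms that fix $B_0$.

Fix also a nonprincipal ultrafilter on $\N$. A property holds for \emph{almost all} $\sigma\in\N^k$ if, in the sense of this ultrafilter, it holds for most $\sigma_1$, for most $\sigma_2$, \dots, for most $\sigma_k$. This defines an ultrafilter on $\N^k$ (a one-point set if $k=0$). Each of its members contains a product of $k$ sets of size $n$: choose $n$ values of $\sigma_1$ with large fibers, intersect the fibers, and use induction on $k$. We will use the maximality of the grid only in the following form.

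\begin{lem}\label{lem:max}
There are no index $j$, point $b$ and sequence $C$ of $n$ points such that, for almost all $\sigma$, the sequence $C$ is swept by every $\F_{\sigma,i}$ with $i\ne j$, and by both $\F_{\sigma,j}[(b,0)]$ and $\F_{\sigma,j}[(b,1)]$.
\end{lem}
\begin{proof}
Otherwise the directions would be constant for almost all $\sigma$, hence on a product of sets of size $n$. Restrict the rows to these sets and replace $\rho_j$ by $\rho_j(b,0)$ and $\rho_j(b,1)$. The result is a $(k,c+1)$-grid of size $n$ with spine $C$.
\end{proof}

\begin{dfn}
A sequence of points, or of tuples of points, is \emph{good} if, for almost all $\sigma$, each of $\F_{\sigma,1},\dots,\F_{\sigma,c}$ sweeps it downwards. A \emph{segment} is a sequence of points of order type $\Q$. A hypothesis \emph{drops} in a segment $K$ if there is an increasing $2n$-tuple from $K$ on which it takes the value $1$ in the first $n$ places and $0$ in the last $n$.
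\end{dfn}

The spine is good. For fixed $\sigma$ and $j$, being swept downwards by $\F_{\sigma,j}$ means that certain formulas over $B_0$ hold on all increasing tuples. So a sequence extracted from a good sequence, over a set containing $B_0$, is good, with the same set of $\sigma$. We say that a cut of a sequence is \emph{inside} a subsegment $K$ if both of its parts meet $K$. Since segments have no endpoints, a threshold at such a cut drops in $K$.

\begin{lem}\label{lem:value}
Let $K$ be a good segment which is indiscernible over $B_0b$, and let $j\le c$. There is a unique $v_j(K,b)\in\{0,1\}$ such that, for almost all $\sigma$, every $h\in\F_{\sigma,j}$ that drops in $K$ has $h(b)=v_j(K,b)$.
\end{lem}
\begin{proof}
Uniqueness holds because, for almost all $\sigma$, some member of $\F_{\sigma,j}$ drops in $K$. If neither value works, then for almost all $\sigma$ both $\F_{\sigma,j}[(b,0)]$ and $\F_{\sigma,j}[(b,1)]$ have a member that drops in $K$. By indiscernibility over $B_0b$, they have such a member for every increasing $2n$-tuple from $K$. Let $C$ be an increasing $n$-tuple from $K$. By adding points on both sides, any cut of $C$ can be made the middle cut of an increasing $2n$-tuple. So both classes sweep $C$. As $K$ is good, this contradicts Lemma~\ref{lem:max}.
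\end{proof}

\subsection{Making the values definable}\label{sec:definable}
The value $v_j(K,b)$ depends only on the type of $Kb$ over $B_0$. It is defined through an ultrafilter, so it need not be given by a formula. We now find a situation in which $v_1$ is.

\begin{dfn}
A \emph{frame} consists of a set $B\supseteq B_0$ and segments $P,J,Q$ such that $P+J+Q$ is good and indiscernible over $B$. We write $E=B\cup P\cup Q$. A point or sequence $K$ is \emph{insertable} if $P+K+Q$ is indiscernible over $B$.

The frame is \emph{continuous} if the following holds for every insertable point $b$ such that $J$ is indiscernible over $Eb$. There is a formula in $\tp(b/EJ)$ such that $v_1(J,b')=v_1(J,b)$ whenever $b'$ satisfies this formula and $J$ is indiscernible over $Eb'$.
\end{dfn}

Notice that $b'$ is not required to be insertable.

\begin{rem}\label{rem:insertable}
If $K$ is insertable, then the increasing tuples of $P+K+Q$ have the same types over $B$ as those of $P$. Hence $P+K+Q$ is good. For the same reason, the insertable points are the realizations of one complete type over $E$, and the insertable segments are the conjugates of $J$ over $E$. If $b$ is an insertable point, then thresholds on $P+b+Q$ at cuts inside $P$ and inside $Q$ show that $v_j(P,b)=0$ and $v_j(Q,b)=1$ for every $j$.
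\end{rem}

\begin{lem}\label{lem:continuous}
There is a continuous frame.
\end{lem}
\begin{proof}
The idea is that discontinuity lets us multiply parallel good sequences faster than the dual class allows. Put $m=2^{c+1}$. A \emph{bundle of height $\ell$} consists of
\begin{itemize}
\item a set $B\supseteq B_0$,
\item a good $B$-indiscernible sequence $(\bar a_t)_{t\in\Q}$ of tuples $\bar a_t=(a^\tau_t)_{\tau<2^\ell}$, and
\item a list of $m\ell$ realizable samples over $B$ such that, whenever $\tau\ne\tau'$, one of them forces opposite labels on $a_t^\tau$ and $a_t^{\tau'}$ for all $t$.
\end{itemize}
Extraction from the spine gives a bundle of height $0$. In a bundle of height $\ell$, choose a hypothesis for each sample in the list. These $m\ell$ hypotheses distinguish $2^\ell$ points, so $2^\ell\le(m\ell+1)^{2^{d+1}}$ by Fact~\ref{fct:vc}(i) and (ii). We may therefore take a bundle of maximal height $\ell$.

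Fix irrationals $s<u$. They split each coordinate sequence $(a_t^\tau)_{t\in\Q}$ into segments $P^\tau+J^\tau+Q^\tau$, which form a frame over $B$. Suppose that none of these frames is continuous, and let $b^\tau$ be an insertable point at which the $\tau$-th frame fails. There is a nonempty set $Y$ of at least $2^{\ell-c}$ coordinates on which the values $\beta_j=v_j(J^\tau,b^\tau)$, for $j\le c$, do not depend on $\tau$.

Choose rationals $t_1<\dots<t_{2n}$ between $s$ and $u$. Let $\theta^\tau$ be the sample that labels $a^\tau_{t_1},\dots,a^\tau_{t_n}$ by $1$ and $a^\tau_{t_{n+1}},\dots,a^\tau_{t_{2n}}$ by $0$. Let $\theta$ be the concatenation of the $\theta^\tau$ for $\tau\in Y$.

\begin{claim*}
There are samples $\pi_1,\dots,\pi_m$ and points $b^\tau_1,\dots,b^\tau_m$, for $\tau\in Y$, such that:
\begin{enumerate}[(i)]
\item $(\bar a_t)_{t\in\Q}$ is indiscernible over $B\pi_1\cdots\pi_m$;
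\item $b_l^\tau$ has the same type as $b^\tau$ over $BP^\tau J^\tau Q^\tau$;
\item the sample $w_l=\pi_l\rho_1\theta$ is realizable, forces $1-\beta_1$ on each $b^\tau_l$, and forces $\beta_1$ on each $b^\tau_{l'}$ with $l'>l$.
\end{enumerate}
\end{claim*}

To prove the claim, we look for samples $\pi_l$ with the same length and labels as the $p_\sigma$. By compactness, we may weaken (ii) to the requirement that $b_l^\tau$ satisfies one given formula $\xi^\tau$ from the type of $b^\tau$. We then choose each $\pi_l$ among the $p_\sigma$. These are over $B$, so (i) holds.

We proceed by induction on $l$, ensuring also that $\pi_l\rho_1\theta^\tau$ forces $\beta_1$ on $b^\tau$. At step $l$, consider the formula which says that $y$ satisfies $\xi^\tau$ and that $\pi_i\rho_1\theta^\tau$ forces $\beta_1$ on $y$ for all $i<l$. It belongs to $\tp(b^\tau/BP^\tau J^\tau Q^\tau)$. By discontinuity, it has a solution $b^\tau_l$ for which $v_1(J^\tau,b^\tau_l)$ is defined and equals $1-\beta_1$. Recall that $\F_{\sigma,1}=\Hyp[p_\sigma\rho_1]$. For almost all $\sigma$, the sample $p_\sigma\rho_1\theta$ is realizable, because $(\bar a_t)$ is good. By Lemma~\ref{lem:value}, for almost all $\sigma$ and all $\tau\in Y$, the sample $p_\sigma\rho_1\theta^\tau$ forces $1-\beta_1$ on $b^\tau_l$ and $\beta_1$ on $b^\tau$. Take $\pi_l=p_\sigma$ for one such $\sigma$. This proves the claim.

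Now choose irrationals $s_0<s_1<\dots<t_1$ and $t_{2n}<u_0<u_1<\cdots$. For each $i$ there is an order automorphism of $\Q$ that fixes $t_1,\dots,t_{2n}$ and moves the cuts $s,u$ to $s_i,u_i$. By (i), its action on $(\bar a_t)$ extends to an automorphism $g_i$ of $\U$ fixing $B\pi_1\cdots\pi_m$. In particular, $g_i$ fixes every $w_l$. Put
\[
\bar b_i=(g_i(b^\tau_l))_{\tau\in Y,\ l\le m}.
\]

We check that $(\bar b_i)_{i\in\N}$ is good. By (ii) and Remark~\ref{rem:insertable}, the following holds for almost all $\sigma$ and all $j,\tau,l$: a member of $\F_{\sigma,j}$ that drops in $P^\tau$, $J^\tau$ or $Q^\tau$ gives $b^\tau_l$ the label $0$, $\beta_j$ or $1$, respectively. Fix such a $\sigma$ for which the classes $\F_{\sigma,j}$ also sweep $(\bar a_t)$ downwards. For irrational $x$, let $h_x\in\F_{\sigma,j}$ be a threshold on $(\bar a_t)$ at $x$. Since $g_i$ preserves $\F_{\sigma,j}$, on every coordinate of $\bar b_i$ the value of $h_x$ is
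\[
0\ \text{ if }x<s_i,\qquad \beta_j\ \text{ if }s_i<x<u_i,\qquad 1\ \text{ if }u_i<x.
\]
To get a threshold between $\bar b_i$ and $\bar b_{i+1}$, take $x\in(s_i,s_{i+1})$ if $\beta_j=1$, and $x\in(u_i,u_{i+1})$ if $\beta_j=0$.

The tuples $\bar b_i$ have at least $m2^{\ell-c}=2^{\ell+1}$ coordinates. Two coordinates with different $\tau$ are forced to opposite labels by an old sample, since $g_i(b^\tau_l)$ has the type of $a_t^\tau$ over $B$. Two coordinates with indices $l<l'$ are forced to opposite labels by $w_l$. We keep $2^{\ell+1}$ coordinates, add $w_1,\dots,w_m$ to the list, and extract over $Bw_1\cdots w_m$. This gives a bundle of height $\ell+1$, a contradiction.
\end{proof}

We fix a continuous frame $B,P,J,Q$ for the rest of the section.

\begin{lem}\label{lem:chi}
There are formulas $\delta_0(y)$ and $\chi(\bar x,y)$ over $E$ such that $\delta_0$ holds of the insertable points and the following is true. Suppose that $\delta_0(b)$ holds and that $K$ is an insertable segment, indiscernible over $Eb$. Then, for every increasing tuple $\bar x$ from $K$,
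\[
v_1(K,b)=1\iff\chi(\bar x,b).
\]
\end{lem}
\begin{proof}
Let $S$ be the closed set of types $\tp(b/EJ)$ such that $J$ is indiscernible over $Eb$. Let $S_0\subseteq S$ be the closed subset where $b$ is insertable. By continuity and compactness, $S_0$ is covered by finitely many formulas over $EJ$, on each of which $v_1(J,\cdot)$ is constant within $S$. By compactness again, there is a formula $\delta_0$ in the type of the insertable points over $E$ such that these formulas cover all types in $S$ containing $\delta_0$. Write the disjunction of the formulas with value $1$ as $\chi(\bar a,y)$, where $\bar a$ is an increasing tuple from $J$. The statement for $K=J$ follows, using indiscernibility over $Eb$ to pass from $\bar a$ to other tuples. The general case follows by applying an automorphism over $E$.
\end{proof}

\subsection{Ruling out swaps}\label{sec:swaps}
The next lemma is the reason why our order is linear.

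\begin{lem}\label{lem:swap}
Let $b,b'$ be insertable points, and let $K,L$ be insertable segments which are mutually indiscernible over $Ebb'$. Then we cannot have both
\[
v_1(K,b)=v_1(L,b')=1\qquad\text{and}\qquad v_1(K,b')=v_1(L,b)=0.
\]
\end{lem}
\begin{proof}
Suppose that we do. For $j\le c$ put
\[
\alpha_j=v_j(K,b),\quad \beta_j=v_j(L,b),\quad \kappa_j=v_j(K,y)\ \ (y\in L),\quad \lambda_j=v_j(L,y)\ \ (y\in K).
\]
All points of $L$ have the same type over $EK$, and all points of $K$ have the same type over $EL$. So $\kappa_j$ and $\lambda_j$ do not depend on $y$, and neither does the set of $\sigma$ given by Lemma~\ref{lem:value}. Together with Remark~\ref{rem:insertable}, this shows that almost all $\sigma$ have the following properties for every $j$. The class $\F_{\sigma,j}$ sweeps $P+K+Q$ downwards, and each $h\in\F_{\sigma,j}$ obeys these rules:
\begin{enumerate}[(R1)]
\item if $h$ drops in $P$, then $h(b)=0$ and $h$ is $0$ on $L$;
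\item if $h$ drops in $Q$, then $h(b)=1$ and $h$ is $1$ on $L$;
\item if $h$ drops in $K$, then $h(b)=\alpha_j$ and $h$ is $\kappa_j$ on $L$;
\item if $h$ drops in $L$, then $h(b)=\beta_j$ and $h$ is $\lambda_j$ on $K$.
\end{enumerate}
From now on we only consider such $\sigma$.

We have $\alpha_1=1$ and $\beta_1=0$, and we may assume that $\kappa_1=0$. Indeed, the argument below uses only the properties just listed, the indiscernibility of $P+K+Q$ and $P+L+Q$ over $B$, and Lemma~\ref{lem:max}. These keep their form if we reverse all sequences, exchange $P$ and $Q$, and replace each $h$ by $1-h$; the constants $\alpha_j,\beta_j,\kappa_j,\lambda_j$ are then complemented. If $\kappa_1=1$, we make this change and use $b'$ in place of $b$.

\smallskip\noindent\emph{The construction.}
We repeatedly replace a copy of $L$ by a copy of $K$, in overlapping positions. Formally, we define conjugates $(P_i,K_i,L_i,Q_i,b_i)$ of $(P,K,L,Q,b)$ over $B$, starting with the original configuration for $i=0$. Given stage $i$, split $K_i=K_i'+K_i''$ and $Q_i=Q_i'+Q_{i+1}$ into segments, and regroup the sequence $C_i=P_i+K_i+Q_i$ as
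\[
C_i=\underbrace{P_i+K_i'}_{P_{i+1}}+\underbrace{K_i''+Q_i'}_{L_{i+1}}+\,Q_{i+1}.
\]
The three parts are segments, and $C_i$ is $B$-indiscernible with the same types of increasing tuples as $P+L+Q$. So an automorphism over $B$ maps $P,L,Q$ onto $P_{i+1},L_{i+1},Q_{i+1}$, preserving their orders. Let $K_{i+1}$ and $b_{i+1}$ be the images of $K$ and $b$. Automorphisms over $B$ preserve $\F_{\sigma,j}$. Hence this class sweeps every $C_i$ downwards, and (R1)--(R4) hold at every stage. Notice that the $P_i$ increase and the $Q_i$ decrease.

\smallskip\noindent\emph{Following a threshold through the stages.}
Fix $j$ and $\sigma$, and put $\alpha^*=\max(\alpha_j,\kappa_j)$ and $\beta^*=\min(\beta_j,\lambda_j)$. Let $h\in\F_{\sigma,j}$ be a threshold on $C_i$. We claim:
\begin{enumerate}[(A)]
\item If its cut is inside $K_i$, then $h(b_l)=\alpha^*$ for all $l<i$. If moreover $\kappa_j=0$, then $h$ drops in $K_0$.
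\item If its cut is inside $L_{i+1}$, then $h(b_l)=\beta^*$ for all $l>i+1$.
\end{enumerate}

We prove (A) by induction on $i$, the case $i=0$ being clear. By (R3), $h$ is constantly $\kappa_j$ on $L_i$, so it is a threshold on $P_i+L_i+Q_i=C_{i-1}$. If $\kappa_j=0$, its cut there is between $K'_{i-1}$ and $K''_{i-1}$, hence inside $K_{i-1}$. Then $h(b_{i-1})=\alpha_j=\alpha^*$ by (R3), and the induction hypothesis gives the rest. If $\kappa_j=1$, the cut is between $Q'_{i-1}$ and $Q_i$. Then $h$ drops in $Q_{i-1}$, hence in $Q_l$ for all $l<i$, and (R2) gives $h(b_l)=1=\alpha^*$.

For (B), rule (R4) shows that $h$ is constantly $\lambda_j$ on $K_{i+1}$, so it is a threshold on $C_{i+1}$. If $\lambda_j=1$, its cut there is between $K''_{i+1}$ and $Q'_{i+1}$, hence inside $L_{i+2}$. Then $h(b_{i+2})=\beta_j=\beta^*$ by (R4), and we repeat the argument with $i+1$ in place of $i$. If $\lambda_j=0$, the cut is between $P_{i+1}$ and $K'_{i+1}$. Then $h$ drops in $P_l$ for all $l\ge i+2$, and (R1) gives $h(b_l)=0=\beta^*$.

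Since $K_i'\subseteq P_l$ for $l>i$ and $Q_i'\subseteq Q_l$ for $l\le i$, we obtain the following values for a threshold $h\in\F_{\sigma,j}$ on $C_i$.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|c|c}
\text{cut inside}& h(b_l)\text{ for }l<i& h(b_l)\text{ for }l>i+1\\ \hline
K_i'&\alpha^*&0\\
K_i''&\alpha^*&\beta^*\\
Q_i'&1&\beta^*
\end{array}
\]

\smallskip\noindent\emph{The contradiction.}
Let $C=(b_0,b_3,\dots,b_{3(n-1)})$, and apply the table with $i=1,4,7,\dots$. If $\alpha^*=1$, the first line shows that $\F_{\sigma,j}$ sweeps $C$ downwards. If $\beta^*=0$, the third line does. In the remaining case, the second line shows that $\F_{\sigma,j}$ sweeps $C$ upwards. So every $\F_{\sigma,j}$ sweeps $C$.

For $j=1$ we have both $\alpha^*=1$ and $\beta^*=0$, so the first and the third line each provide a threshold at every cut of $C$. Pick a point $x\in L_0$. The hypotheses from the first line drop in $K_0$ by (A), so they give $x$ the label $\kappa_1=0$. Those from the third line drop in $Q_0$, so they give $x$ the label $1$. Thus both $\F_{\sigma,1}[(x,0)]$ and $\F_{\sigma,1}[(x,1)]$ sweep $C$. As $C$ and $x$ do not depend on $\sigma$, this contradicts Lemma~\ref{lem:max}.
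\end{proof}

\subsection{Defining the order}
\begin{proof}[Proof of Theorem~\ref{thm:order}]
Let $\delta(y)$ be a formula over $E$ which implies $\delta_0$ and holds of the insertable points. Let $\gamma(\bar z)$ be a formula over $E$ which holds of all increasing tuples from $J$. Write $D$ for the set defined by $\delta$. For $b,b'\in D$, declare $b\prec b'$ if there is a sequence indexed by $\N$ whose increasing tuples $\bar z$ and $\bar x$ all satisfy
\[
\gamma(\bar z)\qquad\text{and}\qquad\chi(\bar x,b)\wedge\neg\chi(\bar x,b').
\]
It is equivalent to ask for such sequences of every finite length. So $\prec$ is type-definable over the finite set $A$ of parameters in $\delta,\gamma,\chi$.

We can choose $\delta$ and $\gamma$ so that $\prec$ is asymmetric. Otherwise, compactness gives insertable points $b,b'$ and infinite insertable sequences $K,L$ such that $\chi(\bar x,b)\wedge\neg\chi(\bar x,b')$ holds on all increasing tuples from $K$, and $\chi(\bar x,b')\wedge\neg\chi(\bar x,b)$ on those from $L$. By extraction, we may take $K$ and $L$ to be segments that are mutually indiscernible over $Ebb'$. Lemma~\ref{lem:chi} then gives the configuration excluded by Lemma~\ref{lem:swap}.

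Fix such $\delta$ and $\gamma$. Suppose that $b\prec b'$ and $b''\in D$. By Ramsey's theorem, the witnessing sequence has an infinite subsequence on which $\chi(\bar x,b'')$ is constant. If it is false there, then $b\prec b''$. If it is true, then $b''\prec b'$. Hence $\prec$ is a strict weak order.

Write $J=(a_t)_{t\in\Q}$. These points are insertable, so they lie in $D$. Fix $s<t$ and a finite set $F\subseteq D$ containing $a_s$ and $a_t$. From the part of $J$ between them, extract a segment $K$ which is indiscernible over $EF$. Then $P+a_s+K+a_t+Q$ is indiscernible over $B$, and therefore good. For a suitable $\sigma$, take a threshold $h\in\F_{\sigma,1}\subseteq\Hyp$ on this sequence at a cut inside $K$. It satisfies $h(a_s)=1$, $h(a_t)=0$, and $h(b)=v_1(K,b)$ for all $b\in F$. If $b,b'\in F$ have $h(b)=1$ and $h(b')=0$, then by Lemma~\ref{lem:chi} a subsequence of $K$ witnesses $b\prec b'$. Since $F$ was arbitrary and $\Hyp$ is compact, some $h\in\Hyp$ with $h(a_s)=1$ and $h(a_t)=0$ has this last property for all $b,b'\in D$. Then $h\cap D$ is an initial segment, as required.
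\end{proof}

\begin{cor}\label{cor:local}
If a complete theory has an unstable NIP formula, then it has a linear quasi-order with an infinite chain which is $\bigvee$-definable over a finite set. If the theory is $\omega$-categorical, then it interprets an infinite linear order.
\end{cor}
\begin{proof}
The closure of the set of instances of the formula is an elementary class, so Theorem~\ref{thm:order} applies. In an $\omega$-categorical theory, a relation which is type-definable over a finite set is definable.
\end{proof}

\begin{rem}
In \cite{CDSS}, a graph is called \emph{weakly} learnable if, for each $k$, its copies obtained by moving at most $k$ vertices form a learnable class. By \cite[Sections 4 and 5]{CDSS}, a graph is weakly PAC but not weakly online learnable exactly when its edge relation is NIP and unstable. The example given there is the half graph built from $(\N,\le)$. Corollary~\ref{cor:local} shows that the theory of every example carries a linear quasi-order as above.
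\end{rem}

\section{A characterization of the groups separating the two notions}\label{sec:groups}
We return to countable domains. The first step is to transfer Theorem~\ref{thm:order} to invariant classes.

\begin{lem}\label{lem:transfer}
Let $M$ be $\omega$-categorical, and let $\Hyp$ be a closed $\Aut(M)$-invariant class on $M^r$ which is PAC but not online learnable. Then there is a definable strict weak order on a definable set $D\subseteq M^r$ with infinitely many initial segments of the form $h\cap D$, where $h\in\Hyp$.
\end{lem}
\begin{proof}
For each sequence of labels, the set of tuples of points on which it is realizable is invariant, hence defined by a formula without parameters. Call a sample in $\U\succ M$ \emph{admissible} if it satisfies the corresponding formula. An admissible sample never gives two labels to one point, stays admissible when entries are deleted, repeated or permuted, and has an admissible extension to any further point. Indeed, these are first-order statements true in $M$.

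Let $\Hyp^*$ consist of the functions $\U^r\to\{0,1\}$ all of whose finite samples are admissible. By the above and compactness, the samples realizable in $\Hyp^*$ are the admissible ones. So $\Hyp^*$ is elementary, has the same VC-dimension as $\Hyp$, and sweeps arbitrarily long sequences. Apply Theorem~\ref{thm:order} to it. By $\omega$-categoricity, the order is definable over $A$. Also, $M$ realizes every type over $\emptyset$ in countably many variables, so after applying an automorphism we may assume that $A$ and the $a_t$ lie in $M$. Since $\Hyp$ is closed, it contains the restriction to $M^r$ of every member of $\Hyp^*$. The conclusion follows.
\end{proof}

We can now prove the announced characterization.

\begin{thm}\label{thm:groups}
For every group $\Gamma\le S(\N)$, the following are equivalent.
\begin{enumerate}
\item For some $r$, there is a $\Gamma$-invariant class on $\N^r$ which is PAC but not online learnable.
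\item For some finite $A$ and some $r$, the group $\Gamma_A$ preserves a set $D\subseteq\N^r$ and a strict weak order on $D$ with infinitely many levels.
\end{enumerate}
Both hold if $\Gamma$ is not oligomorphic. If $\Gamma$ is oligomorphic, they are also equivalent to:
\begin{enumerate}
\item[3.] The $\Gamma$-orbit of some relation is PAC but not online learnable.
\end{enumerate}
\end{thm}
\begin{proof}
Suppose that $\Gamma$ has infinitely many orbits $O_0,O_1,\dots$ on some $\N^r$. Ordering the tuples by the index of their orbit gives 2, and the sets $O_0\cup\dots\cup O_i$ form a class witnessing 1. So assume that $\Gamma$ is oligomorphic. Clearly 3 implies 1.

Assume 1. Let $M$ be the structure on $\N$ with a relation for each orbit of $\Gamma$ on tuples. Then $M$ is $\omega$-categorical and $\Gamma$ is dense in $\Aut(M)$. Hence the closure of the given class is $\Aut(M)$-invariant. Lemma~\ref{lem:transfer} gives a definable strict weak order with infinitely many initial segments, and so with infinitely many levels. It is preserved by the stabilizer of its parameters, which proves 2.

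Assume 2. Since $\Gamma_A$ has finitely many orbits on $D$, one of them meets infinitely many levels. Take $b$ in this orbit, let $\bar a$ enumerate $A$, and put
\[
R=\{\bar a\}\times\{x\in D:x\prec b\}.
\]
The images of $R$ under $\Gamma_A$ sweep arbitrarily long sequences, so the orbit of $R$ is not online learnable. For $g,g'\in\Gamma$, the relations $g(R)$ and $g'(R)$ are comparable under inclusion if $g(\bar a)=g'(\bar a)$, and disjoint otherwise. Hence the orbit has VC-dimension at most $1$, which proves 3.
\end{proof}

When the two notions agree, they do so uniformly.

\begin{cor}\label{cor:uniform}
If condition 2 fails for $\Gamma$, then there is a function $f$ such that $\Ld(\Hyp)\le f(r,d)$ for every $\Gamma$-invariant class $\Hyp$ on $\N^r$ with $\VC(\Hyp)\le d$.
\end{cor}
\begin{proof}
Otherwise there are $r,d$ and invariant classes $\Hyp_i$ on $\N^r$ with $\VC(\Hyp_i)\le d$ and $\Ld(\Hyp_i)\ge i$. Fix a nonprincipal ultrafilter on the indices. Let $\Hyp$ consist of the functions each of whose finite samples is realizable in almost all $\Hyp_i$. It is invariant and has VC-dimension at most $d$. A sample realizable in almost all $\Hyp_i$ extends, point by point, to a member of $\Hyp$. As $\Gamma$ is oligomorphic, there are finitely many orbits of mistake trees of each depth. So some tree of each depth is shattered by almost all $\Hyp_i$, and hence by $\Hyp$. This contradicts Theorem~\ref{thm:groups}.
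\end{proof}

\section{A characterization of learnable relations}\label{sec:relations}
In this section $M$ is $\omega$-categorical. A class on $M^r$ is \emph{invariant over $A$} if it is preserved by $\Aut(M)_A$. Naming finitely many constants preserves $\omega$-categoricity, so Lemma~\ref{lem:transfer} also applies to classes invariant over a finite set. We begin with the standard argument for the online case.

\begin{lem}\label{lem:online}
If $\Hyp$ is online learnable and invariant over a finite set $A$, then every $h\in\Hyp$ is definable.
\end{lem}
\begin{proof}
Among the samples that agree with $h$, choose $p$ minimizing $\Ld(\Hyp[p])$. For a point $b$, the class $\Hyp[p\,(b,\varepsilon)]$ has the same Littlestone dimension as $\Hyp[p]$ when $\varepsilon=h(b)$. This cannot happen for both labels, since the dimension of $\Hyp[p]$ would then be larger. So $h$ is fixed by all automorphisms that fix $A$ and the points of $p$.
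\end{proof}

For PAC learnable classes this fails, as the irrational cuts of $(\Q,<)$ show. However, the linear order of Section~\ref{sec:order} gives a canonical way of passing to a subclass of smaller VC-dimension, and this is enough to find some definable members.

\begin{thm}\label{thm:dense}
Let $\Hyp$ be a closed PAC learnable class on $M^r$ which is invariant over a finite set. Then the definable members of $\Hyp$ are dense in $\Hyp$.
\end{thm}
\begin{proof}
Each $\Hyp[p]$ satisfies the same assumptions, so it suffices to find one definable member when $\Hyp$ is nonempty. We use induction on $\VC(\Hyp)$. If $\Hyp$ is online learnable, and in particular if $\VC(\Hyp)=0$, we apply Lemma~\ref{lem:online}.

Otherwise take $D$ and $\prec$ from Lemma~\ref{lem:transfer}. Let $A$ be a finite set over which they are definable and $\Hyp$ is invariant. Since $\Aut(M)_A$ has finitely many orbits on $D$, one of the initial segments in the lemma splits some orbit $O$. Let
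\[
Z=\{h\in\Hyp: h\cap O\text{ is an initial segment of }O\},\qquad Z_b=\{h\in Z: b\in h,\ O\not\subseteq h\}\quad(b\in O).
\]
The class $Z$ is closed. Some $Z_b$ is nonempty, and since $O$ is an orbit, all are. Moreover $Z_{b'}\subseteq Z_b$ unless $b'\prec b$, so these classes are nested. Therefore
\[
\Hyp'=\bigcap_{b\in O}\overline{Z_b}
\]
is a nonempty closed subclass of $\Hyp$, invariant over $A$. It remains to show that $\VC(\Hyp')<\VC(\Hyp)$.

Let $X$ be a finite set shattered by $\Hyp'$. Then $X$ is shattered by every $Z_b$. For $b\in O$, there are finitely many subsets of $O$ definable over $AXb$. Let $I_b$ be the largest of them which is a proper initial segment. The set $\{y\in O:\neg(b\prec y)\}$ is a candidate, being proper because $Z_b\ne\emptyset$. So $b\in I_b$.

We claim that for every labeling $\eta$ of $X$ there is $h\in Z$ extending $\eta$ with $h\cap O=I_b$. Consider the family
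\[
\{h\cap O: h\in Z,\ h\text{ extends }\eta,\ I_b\subseteq h\}.
\]
It contains a proper initial segment: take $b'\in O\smallsetminus I_b$ and $h\in Z_{b'}$ extending $\eta$. The family is compact and linearly ordered by inclusion, so it has a least member, which is also proper. This member is invariant over $AXb$, hence definable over that set. It contains $I_b$, so by maximality it equals $I_b$. This proves the claim.

Now take any $b\in O$ and $b'\in O\smallsetminus I_b$. The claim for $b$ realizes each labeling of $X$ with $b'$ labeled $0$. The claim for $b'$ realizes each labeling of $X$ with $b'$ labeled $1$. So $b'\notin X$, and $\Hyp$ shatters $X\cup\{b'\}$.
\end{proof}

\begin{rem}
Some assumption on $M$ is needed here. The branches of the infinite rooted binary tree form a closed invariant class of VC-dimension $1$, and no branch is fixed by the stabilizer of a finite set.
\end{rem}

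\begin{thm}\label{thm:relations}
Let $M$ be $\omega$-categorical and let $R\subseteq M^r$.
\begin{enumerate}
\item $\Iso_M(R)$ is online learnable if and only if $R$ is an instance of a stable formula.
\item $\Iso_M(R)$ is PAC learnable if and only if $R$ is externally definable by an NIP formula.
\end{enumerate}
\end{thm}
\begin{proof}
The set of instances of a formula is invariant, and so is its closure. This gives both implications from right to left.

For the converses, notice that the orbit of a definable relation is the set of instances of a formula, up to adding the empty set: it suffices to restrict the parameters to one orbit. By the usual coding of cases, the same is true of a finite union of such orbits. Adding one set to a class does not affect learnability. Hence 1 follows from Lemma~\ref{lem:online}.

For 2, let $\Hyp$ be the closure of $\Iso_M(R)$ and let $d=\VC(\Hyp)$. In the notation of Fact~\ref{fct:vc}(iii), put $N_1=N(d,1/3)$ and $N_2=N(2^{d+1},1/8)$. There are finitely many orbits of realizable samples of length $N_1$. For one sample from each, Theorem~\ref{thm:dense} gives a definable member of $\Hyp$ that agrees with it. Let $\mathcal D\subseteq\Hyp$ be the union of the orbits of these members. Then every realizable sample of length $N_1$ is realizable in $\mathcal D$. Moreover, $\mathcal D$ consists of instances of one NIP formula $\varphi(x,y)$. Let $\psi(x,y_1,\dots,y_{N_2})$ say that more than half of the $\varphi(x,y_i)$ hold. It is a Boolean combination of NIP formulas, so it is NIP.

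We conclude as in \cite{MoranYehudayoff}. Let $F\subseteq M^r$ be finite, and let $\mu$ be a probability measure on $F$. Apply Fact~\ref{fct:vc}(iii) to the symmetric differences $(h\mathbin{\triangle}R)\cap F$ for $h\in\Hyp$. This gives $N_1$ points such that any $h\in\Hyp$ agreeing with $R$ on them has $\mu(h\mathbin{\triangle}R)\le1/3$. Some member of $\mathcal D$ does so. Since $\mu$ was arbitrary, the minimax theorem gives a probability measure on the restrictions of $\mathcal D$ to $F$ under which each point of $F$ is labeled as in $R$ with probability at least $2/3$. Now apply Fact~\ref{fct:vc}(iii) to the dual class. We obtain $N_2$ members of $\mathcal D$ such that, at each point of $F$, a fraction of at least $2/3-1/8>1/2$ of them agrees with $R$. So an instance of $\psi$ agrees with $R$ on $F$. As $F$ was arbitrary, $R$ is externally definable by $\psi$.
\end{proof}

We end with some backgrounds over which the two notions agree.

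\begin{cor}\label{cor:examples}
Let $M$ be a countably infinite pure set, the random graph, the generic poset, a countably infinite vector space over a finite field, or the countable atomless Boolean algebra. Then every $\Aut(M)$-invariant PAC learnable class is online learnable. In particular, $\Iso_M(R)$ is PAC learnable if and only if $R$ is an instance of a stable formula.
\end{cor}
\begin{proof}
We show that condition 2 of Theorem~\ref{thm:groups} fails. Suppose that $\prec$ is a strict weak order preserved by $\Aut(M)_A$, where we may take $A$ to be a finite substructure. Let $b,b'$ be tuples in its domain which lie in the same orbit. Each of these structures is homogeneous, and its finite substructures have a canonical symmetric amalgam over $A$. This is the free amalgam for sets and graphs, its transitive closure for posets, and the pushout for vector spaces and Boolean algebras. Let $b''$ be a copy of $b$ amalgamated in this way with $bb'$ over $A$. Then some automorphism over $A$ exchanges $b$ and $b''$, and another exchanges $b'$ and $b''$. By asymmetry, the three tuples lie in the same level. So each orbit is contained in a level, and there are finitely many levels.
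\end{proof}

In a pure set every formula is stable, and the definable relations are the automorphically trivial ones. Also, the permutations of finite support are dense in $S(\N)$, so the copies they induce are dense among all copies. Thus the first case of Corollary~\ref{cor:examples}, applied to graphs, is the main theorem of \cite{CDSS}. The generic poset and the atomless Boolean algebra have both the strict order property and the independence property, so neither Shelah's theorem nor Simon's decides their case.

\section{Conclusions and future work}
Our results divide the permutation groups of a countable set into three kinds.
\begin{enumerate}
\item The group is not oligomorphic. Then unions of orbits already separate PAC from online learning.
\item The group is oligomorphic, and the corresponding structure interprets an infinite linear order. Then the orbit of a single relation separates the two notions.
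\item The group is oligomorphic, and no infinite linear order is interpreted. Then the Littlestone dimension of an invariant class is bounded in terms of its arity and its VC-dimension.
\end{enumerate}
In the last two cases, Theorem~\ref{thm:relations} says which relations are learnable.

Two questions are left open. First, outside the $\omega$-categorical case the order of Theorem~\ref{thm:order} is only type-definable. We do not know whether one unstable NIP formula always yields an interpretable infinite linear order. Second, our proofs use compactness and give no estimate for the function $f$ of Corollary~\ref{cor:uniform}. It would be interesting to determine its growth for the generic poset and for the atomless Boolean algebra, and to find explicit online learners for these backgrounds.

\begin{thebibliography}{99}
\bibitem{ALMM} N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran. Private PAC learning implies finite Littlestone dimension. In \emph{Proceedings of STOC}, 2019.
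\bibitem{BKS} M.~Bays, I.~Kaplan, and P.~Simon. Density of compressible types and some consequences. arXiv:2107.05197.
\bibitem{Blumer} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36, 1989.
\bibitem{BKR} G.~J. Boxall, C.~Kestner, and T.~Rakotonarivo. Local definable $(p,q)$-theorem and a refinement. arXiv:2610.21738, 2026.
\bibitem{ChaseFreitag} H.~Chase and J.~Freitag. Model theory and machine learning. \emph{Bulletin of Symbolic Logic}, 25, 2019.
\bibitem{CDSS} V.~Cipriani, V.~Delle Rose, L.~San Mauro, and G.~Sold\`a. On statistical learning of graphs. arXiv:2507.13054, 2025.
\bibitem{EshelKaplan} S.~Eshel and I.~Kaplan. On uniform definability of types over finite sets for NIP formulas. \emph{Journal of Mathematical Logic}, 21, 2021.
\bibitem{GuingonaHill} V.~Guingona and C.~D. Hill. On a common generalization of Shelah's 2-rank, dp-rank, and o-minimal dimension. \emph{Annals of Pure and Applied Logic}, 166, 2015.
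\bibitem{Laskowski} M.~C. Laskowski. Vapnik--Chervonenkis classes of definable sets. \emph{Journal of the London Mathematical Society}, 45, 1992.
\bibitem{Littlestone} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.
\bibitem{Matousek} J.~Matou\v{s}ek. \emph{Lectures on Discrete Geometry}. Springer, 2002.
\bibitem{MoranYehudayoff} S.~Moran and A.~Yehudayoff. Sample compression schemes for VC classes. \emph{Journal of the ACM}, 63, 2016.
\bibitem{Shelah} S.~Shelah. \emph{Classification Theory and the Number of Non-Isomorphic Models}. North-Holland, second edition, 1990.
\bibitem{SimonGuide} P.~Simon. \emph{A Guide to NIP Theories}. Cambridge University Press, 2015.
\bibitem{SimonLinear} P.~Simon. Linear orders in NIP structures. \emph{Advances in Mathematics}, 393, 2021. arXiv:1807.07949.
\bibitem{TentZiegler} K.~Tent and M.~Ziegler. \emph{A Course in Model Theory}. Cambridge University Press, 2012.
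\bibitem{VC} V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and its Applications}, 16, 1971.
\bibitem{Zambella} D.~Zambella. Elementary classes of finite VC-dimension. \emph{Archive for Mathematical Logic}, 54, 2015. arXiv:1412.5781.
\end{thebibliography}

\end{document}
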